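\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\re}{Re}
\newcommand{\LL}{\mathcal L}

\title{A two-norm proof of exponential stability under a class of
small Desch--Schappacher perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ generate a contraction semigroup on a Hilbert space $X$, and let
$B\in\LL(X,X_{-1})$ be $p$-admissible with $p<\infty$. A theorem of
El Alaoui and Ouzahra states that $\dot x=Ax-\rho Bx$ is exponentially
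stable for small $\rho>0$ if the adjoint $B^*\in\LL(X_{-1},X)$ satisfies
a final-state observability inequality. We give a short proof, with no
approximation of $B$, by showing that $\|x\|_{-1}^2+\varepsilon\|x\|^2$
contracts over one observation period. The same computation gives their
range decomposition theorem. We also examine the inequality formed with
the inner product of $X$ in place of that of $X_{-1}$. It yields
stability under either of two domain conditions, but not in general.
\end{abstract}

\noindent\textbf{Keywords}: exponential stability, Desch--Schappacher
operator, admissibility, observability, Lyapunov function.

\section{Introduction}

We study the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)-\rho Bx(t)\quad(t>0),\qquad x(0)=x_0,
\end{equation}
on a real or complex Hilbert space $X$ with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Here $A$ generates a
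$C_0$-semigroup of contractions $S(t)$, and $B$ maps $X$ boundedly into
the extrapolation space $X_{-1}$. The question is whether every small
gain $\rho>0$ makes \eqref{sys} exponentially stable.

Liu, Liu and Rao \cite{LLR} treated bounded $B$ and skew-adjoint $A$.
Miyadera--Voigt perturbations were studied by Ouzahra \cite{O17} and, in
the nonnegative self-adjoint case, by Chorfi and Ouzahra \cite{CO}.
Ammari, El Alaoui and Ouzahra \cite{AEO} worked in Banach spaces under
$1$-admissibility. For $p$-admissible $B$ on a Hilbert space, El Alaoui
and Ouzahra \cite[Theorem II.3]{EO} gave the sufficient condition
\begin{equation}\label{obs}
\int_0^T\re\langle S(t)z,B^*S(t)z\rangle\,dt\ge\delta\|S(T)z\|^2,
\qquad z\in X.
\end{equation}
Their argument, the only earlier one known to us, replaces $B$ by bounded
Yosida approximations, proves that the approximate trajectories converge,
and passes to the limit in an energy estimate in $X$. It also uses
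a priori bounds in $L^p(0,T;X)$ and on $[T,2T]$.

We prove this theorem (Theorem~\ref{main}) without those steps. The point
is that the integrand in \eqref{obs} is the damping term for the energy
$\|x\|_{-1}^2$, which can be differentiated directly. If the free motion
keeps most of its norm, this weak energy drops by \eqref{obs}. Otherwise
$\|x\|^2$ drops. A fixed combination of the two therefore always
decreases. The second theorem of \cite{EO} follows by changing one norm
(Theorem~\ref{range}).

Several ingredients are borrowed. The comparison of damped and free
trajectories is classical \cite{H}, and is used for small gains in
\cite{O,AEO,EO}. Adding the energy lost by the free motion to the observed
energy is the basis of \cite[Theorem 3.2]{CO}. Correcting an energy by a
small multiple of another functional is the perturbed energy method; see
\cite{KZ}. Our contribution is to combine the norms of $X_{-1}$ and $X$
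in this way.

The symbol $B^*$ needs a comment. It is not defined in \cite{EO}, but it
is used there as an element of $\LL(X_{-1},X)$. We accordingly take the
Hilbert adjoint of $B:X\to X_{-1}$, for which \eqref{obs} is meaningful
with no further assumption. However, \cite{EO} also moves $B$ across the
inner product of $X$, and this produces a different inequality. We show
that this second inequality is sufficient when $BS(t)X\subset X$ for all
$t>0$, the case singled out in \cite{EO}, and also when
$S(t)X\subset D(A^*)$ for all $t>0$ (Proposition~\ref{pivot}). If $B^*$
is merely read as the adjoint of an unbounded operator in $X$, the
statement is false (Example~\ref{counter}). These complements play no
part in the proofs of the two theorems.

Section~II contains the stability results and Section~III the examples.

\section{Exponential stability}

After recalling the generation theorem and proving one a priori bound, we
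prove the two theorems. The variant of \eqref{obs} is treated last.

\subsection{Preliminary results}

Fix any $\lambda$ in the resolvent set of $A$ and put
$R=(\lambda-A)^{-1}$. The Hilbert space $X_{-1}$ is the completion of $X$
for $\langle z,z'\rangle_{-1}=\langle Rz,Rz'\rangle$. The semigroup
extends to a semigroup $S_{-1}(t)$ on $X_{-1}$, whose generator $A_{-1}$
has domain $X$ \cite[Section II.5]{EN}. Since $A$ is dissipative,
\begin{equation}\label{diss}
\re\langle A_{-1}z,z\rangle_{-1}=\re\langle ARz,Rz\rangle\le0,
\qquad z\in X.
\end{equation}
The adjoint $B^*\in\LL(X_{-1},X)$ is given by
$\langle z,B^*f\rangle=\langle Bz,f\rangle_{-1}$.

Let $T>0$ and $1\le p<\infty$. We call $B\in\LL(X,X_{-1})$
\emph{$p$-admissible} on $[0,T]$ if $\int_0^TS_{-1}(T-s)Bu(s)\,ds\in X$
for all $u\in L^p(0,T;X)$. There is then $M>0$ such that
\begin{equation}\label{adm}
\Big\|\int_0^tS_{-1}(t-s)Bu(s)\,ds\Big\|\le M\|u\|_{L^p(0,t;X)},
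\qquad 0\le t\le T.
\end{equation}
For $t=T$ this is the closed graph theorem. For $t<T$, translate $u$ to
$[T-t,T]$ and extend it by zero. We write $m=MT^{1/p}$.

The following classical result is used only for well-posedness.

\begin{theorem}[Desch--Schappacher; {\cite[Section III.3.a]{EN}}]
If $B$ is $p$-admissible with $1\le p<\infty$, then for every $\rho>0$
the operator $A_\rho=A_{-1}-\rho B$, with domain
$\{z\in X:(A_{-1}-\rho B)z\in X\}$, generates a $C_0$-semigroup on $X$.
Its orbits, the mild solutions of \eqref{sys}, satisfy
\begin{equation}\label{vcf}
x(t)=S(t)x_0-\rho\int_0^tS_{-1}(t-s)Bx(s)\,ds .
\end{equation}
\end{theorem}

The next bound is a sup-norm form of an estimate in \cite{EO}.

\begin{lemma}\label{close}
If $B$ is $p$-admissible on $[0,T]$ and $0<\rho\le1/(2m)$, then
\[
\|x(t)-S(t)x_0\|\le2m\rho\|x_0\|\quad\text{and}\quad
\|x(t)\|\le2\|x_0\|,\qquad 0\le t\le T.
\]
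\end{lemma}

\begin{proof}
Let $D=\max_{[0,T]}\|x(t)-S(t)x_0\|$. By \eqref{adm} and \eqref{vcf},
$D\le m\rho(\|x_0\|+D)$. Hence $D\le2m\rho\|x_0\|\le\|x_0\|$.
\end{proof}

\subsection{A direct approach}

\begin{theorem}\label{main}
Let $A$ generate a contraction semigroup on $X$, and let
$B\in\LL(X,X_{-1})$. Assume that for some $T>0$,
\begin{enumerate}
\item[(i)] $B$ is $p$-admissible on $[0,T]$ for some $1\le p<\infty$;
\item[(ii)] its adjoint $B^*\in\LL(X_{-1},X)$ satisfies \eqref{obs} for
some $\delta>0$.
\end{enumerate}
Then there are $\rho_1,K,\sigma>0$ such that
\begin{equation}\label{decay}
\|x(t)\|\le Ke^{-\sigma\rho t}\|x_0\|
\qquad\text{for all }0<\rho<\rho_1,\ t\ge0,\ x_0\in X.
\end{equation}
\end{theorem}

\begin{proof}
Let $Q\in\LL(X)$ be the restriction of $B^*$ to $X$, and let
$q(z)=\re\langle z,Qz\rangle$. Set
\[
C=6m(1+2T\|Q\|),\qquad \varepsilon=\frac{\delta}{2C},\qquad
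\rho_1=\min\Big\{\varepsilon,\frac1{4C}\Big\},\qquad
V(z)=\|z\|_{-1}^2+\varepsilon\|z\|^2 .
\]
Take $0<\rho<\rho_1$ and $x_0\in D(A_\rho)$ with $\|x_0\|=1$, and put
$a=\|S(T)x_0\|^2\in[0,1]$. The solution is of class $C^1$, and
\eqref{diss} gives
\begin{equation}\label{energy}
\frac{d}{dt}\|x(t)\|_{-1}^2\le-2\rho\,q(x(t)).
\end{equation}
By Lemma~\ref{close}, for $0\le t\le T$,
\[
|q(x(t))-q(S(t)x_0)|
\le\|Q\|\,(\|x(t)\|+1)\,\|x(t)-S(t)x_0\|\le6m\|Q\|\rho,
\]
and likewise $\|x(T)\|^2\le a+6m\rho$. Integrating \eqref{energy} and
using \eqref{obs}, we thus have
\[
\|x(T)\|_{-1}^2-\|x_0\|_{-1}^2\le-2\rho\delta a+C\rho^2,
\qquad
\|x(T)\|^2-\|x_0\|^2\le-(1-a)+C\rho .
\]
Add $\varepsilon$ times the second inequality to the first. Since
$\varepsilon\ge2\rho\delta$ and $C(\rho+\varepsilon)\le\delta$,
\[
V(x(T))-V(x_0)\le-2\rho\delta a-\varepsilon(1-a)+C\rho(\rho+\varepsilon)
\le-\rho\delta .
\]
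Choose $\kappa$ with $\varepsilon\|z\|^2\le V(z)\le\kappa\|z\|^2$ on $X$.
By homogeneity and density, $V(x(T))\le e^{-\rho\delta/\kappa}V(x_0)$ for
all $x_0\in X$. For $kT\le t<(k+1)T$, iteration and Lemma~\ref{close} give
\[
\|x(t)\|\le2\|x(kT)\|
\le2\sqrt{\kappa/\varepsilon}\;e^{-k\rho\delta/(2\kappa)}\|x_0\|.
\]
This proves \eqref{decay} with $\sigma=\delta/(2\kappa T)$ and
$K=2\sqrt{\kappa/\varepsilon}\,e^{\sigma\rho_1T}$.
\end{proof}

\begin{remark}
Neither $V$ nor $K$ nor $\sigma$ depends on $\rho$. The case $A=0$, $B=I$
shows that the order $\rho$ of the decay rate cannot be improved.
\end{remark}

\subsection{A range decomposition method}

Let $Z$ be a linear subspace of $X_{-1}$ with $X\cap Z=\{0\}$ and
$BX\subset X\oplus Z$. Let $P:X\oplus Z\to X$ be the algebraic projection
along $Z$. For $z\in D(A_\rho)$ the vector $A_{-1}z=A_\rho z+\rho Bz$
lies in $X\oplus Z$, and
\begin{equation}\label{split}
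A_\rho z=PA_{-1}z-\rho PBz .
\end{equation}
The next statement contains \cite[Theorem II.4]{EO}, where it is assumed
in addition that $A_{-1}X\subset X\oplus Z$.

\begin{theorem}\label{range}
Let $A$ generate a contraction semigroup on $X$, let $B$ be
$p$-admissible on $[0,T]$ with $1\le p<\infty$, and let $P$ be as above.
Assume that $PB\in\LL(X)$, that $\re\langle PA_{-1}z,z\rangle\le0$ on
$D(A_\rho)$ for all small $\rho>0$, and that for some $\delta>0$
\[
\int_0^T\re\langle PBS(t)z,S(t)z\rangle\,dt\ge\delta\|S(T)z\|^2,
\qquad z\in X.
\]
Then \eqref{decay} holds for some $\rho_1,K,\sigma>0$.
\end{theorem}

\begin{proof}
Put $Q=PB$. For small $\rho$, \eqref{split} gives \eqref{energy} with
$\|\cdot\|$ in place of $\|\cdot\|_{-1}$. With this replacement, and with
$\rho_1$ decreased if necessary, the proof of Theorem~\ref{main} applies
word for word.
\end{proof}

\subsection{Observation in the inner product of $X$}

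We now turn to the inequality
\begin{equation}\label{obsX}
\int_0^T\re\langle BS(t)z,S(t)z\rangle\,dt\ge\delta\|S(T)z\|^2,
\qquad z\in X.
\end{equation}
For $B\in\LL(X)$ it is covered by Theorem~\ref{range} with $Z=\{0\}$. For
unbounded $B$ the integrand must first be given a meaning. The bracket
$\langle f,z\rangle$ is defined when $f\in X$. When $z\in D(A^*)$, it
extends continuously to all $f\in X_{-1}$ by
\begin{equation}\label{pair}
\langle f,z\rangle=\langle(\mu-A_{-1})^{-1}f,(\mu-A^*)z\rangle,
\qquad\mu>0.
\end{equation}
By density this does not depend on $\mu$, and
$\langle S_{-1}(t)f,z\rangle=\langle f,S(t)^*z\rangle$. These two
possibilities correspond to the two cases below. In case (b),
\eqref{obsX} is \eqref{obs} for the adjoint in $\LL(D(A^*),X)$ that is
customary in control theory.

\begin{proposition}\label{pivot}
Let $A$ generate a contraction semigroup on $X$, and let $B$ be
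$p$-admissible on $[0,T]$ with $1\le p<\infty$. Suppose that either
\[
\text{\rm(a)}\ \ BS(t)X\subset X\ \text{ for all }t>0,
\qquad\text{or}\qquad
\text{\rm(b)}\ \ S(t)X\subset D(A^*)\ \text{ for all }t>0.
\]
If \eqref{obsX} holds with $\delta>0$, then \eqref{decay} holds for some
$\rho_1,K,\sigma>0$.
\end{proposition}

\begin{proof}
Choose an integer $N$ with $N\delta\ge m+2$, and put $L=(N+1)T$. Splitting
$[0,L]$ into intervals of length $T$ shows that $B$ is $p$-admissible on
$[0,L]$. Let $\|x_0\|=1$, $y(t)=S(t)x_0$ and $d=1-\|y(L)\|^2$. All bounds
below are uniform in $x_0$. By \eqref{vcf} and Lemma~\ref{close} on
$[0,L]$, we have $x(L)=y(L)-\rho w+O(\rho^2)$, where
$w=\int_0^LS_{-1}(L-t)By(t)\,dt$ and $\|w\|\le(N+1)m$. Hence
\begin{equation}\label{expand}
\|x(L)\|^2=1-d-2\rho\re\langle w,y(L)\rangle+O(\rho^2).
\end{equation}
Put $r(t)=y(t)-S(L-t)^*y(L)$. Expanding the square gives
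$\|r(t)\|^2\le\|y(t)\|^2-\|y(L)\|^2\le d$. The contribution of $[0,T]$ to
$w$ has norm at most $m$. Applying \eqref{obsX} to $y(T),\dots,y(NT)$, we
get
\begin{equation}\label{first}
\re\langle w,y(L)\rangle
\ge-m+N\delta(1-d)-\int_T^L|\langle By(t),r(t)\rangle|\,dt .
\end{equation}

The last integrand tends to $0$ uniformly as $d\to0$. In case (a),
$BS(T)\in\LL(X)$ by the closed graph theorem, and the integrand is at
most $\|BS(T)\|\sqrt d$. In case (b), $A^*S(T)\in\LL(X)$ for the same
reason, so $\|A^*r(t)\|\le2\|A^*S(T)\|$ on $[T,L]$. By \eqref{pair} the
integrand is then at most
\[
\|(\mu-A_{-1})^{-1}B\|_{\LL(X)}\big(\mu\sqrt d+2\|A^*S(T)\|\big),
\qquad\mu>0.
\]
Writing the resolvent as a Laplace integral and using \eqref{adm} on each
$[kT,(k+1)T]$ bounds the first factor by $M(p\mu)^{-1/p}/(1-e^{-\mu T})$.
So it suffices to take $\mu$ large and then $d$ small.

By \eqref{first} there is thus $d_0>0$ such that
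$\re\langle w,y(L)\rangle\ge1$ whenever $d\le d_0$. The right side of
\eqref{expand} is at most $1-2\rho+O(\rho^2)$ if $d\le d_0$, and at most
$1-d_0+O(\rho)$ otherwise. Hence $\|x(L)\|^2\le1-\rho$ for small $\rho$.
Iteration and Lemma~\ref{close} give \eqref{decay}.
\end{proof}

\section{Examples}

\begin{example}
Take the diffusion equation of \cite[Example 1]{EO}. Here $X=L^2(0,1)$,
$A=\Delta+g$ and $B=(-\Delta)^{1/2}$, with Dirichlet conditions and a real
$g\in L^\infty(0,1)$ such that $A\le0$. By duality $B$ extends to an
element of $\LL(X,X_{-1})$. Let $T=2$. Since
$\|Bz\|^2=\langle(g-A)z,z\rangle$ on $D(A)$, the spectral theorem gives
$\|BS(t)\|\le ct^{-1/2}$ on $(0,T]$. By duality $S_{-1}(t)B$ obeys the
same bound, so H\"older's inequality makes $B$ $p$-admissible for $p>2$.
As $B\ge\pi$, \eqref{obsX} holds with $\delta=2\pi$, and
Proposition~\ref{pivot}(a) applies.

For $g=\pi^2$ the free system is not exponentially stable, and
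Theorem~\ref{main} applies directly. Take $\lambda=1$. The functions
$\phi_j(\zeta)=\sqrt2\sin(j\pi\zeta)$ satisfy $A\phi_j=-a_j\phi_j$ and
$B^*\phi_j=\pi j(1+a_j)^{-2}\phi_j$, where $a_j=\pi^2(j^2-1)$. Since
\[
\int_0^2e^{-2a_jt}\,dt\ge e^{-2a_j}\ge(1+a_j)^2e^{-4a_j},
\]
inequality \eqref{obs} holds with $\delta=\pi$.
\end{example}

\begin{example}\label{counter}
We show that in Theorem~\ref{main} one cannot replace $B^*$ by the adjoint
$B^\dagger$ of the part of $B$ in $X$, even when the resulting integral
converges absolutely for every initial state. On
$X=\bigoplus_{n\ge1}\mathbb R^2$, or on its complexification, let
$A=\bigoplus A_n$ with maximal domain and $B=\bigoplus B_n$, where
\[
A_n=\begin{pmatrix}0&-n\\ n&-n^3\end{pmatrix},\qquad
B_n=\begin{pmatrix}0&0\\ n^2&n^2+2\end{pmatrix}.
\]
Each $A_n$ is dissipative, so $A$ generates a contraction semigroup.

\emph{Admissibility.} If $z=(u,v)$ solves $\dot z=A_nz$ or
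$\dot z=A_n^{\top}z$, then $|u(t)|\le|z(0)|$ and $\dot v=\pm nu-n^3v$.
Hence $|v(t)|\le(e^{-n^3t}+n^{-2})|z(0)|$. Since
$|B_n^{\top}z|\le4n^2|v|$ and $n^2e^{-n^3t}\le t^{-2/3}$, we obtain
\[
\|B_n^{\top}e^{tA_n}\|\le h(t),\qquad
\|e^{tA_n}B_n\|=\|B_n^{\top}e^{tA_n^{\top}}\|\le h(t),\qquad
h(t):=4(1+t^{-2/3}).
\]
The second bound gives $\|(1-A_n)^{-1}B_n\|\le\int_0^\infty e^{-t}h(t)\,dt$,
so $B\in\LL(X,X_{-1})$. It also shows that $B$ is $4$-admissible on
$[0,2]$, because $h\in L^{4/3}(0,2)$.

\emph{Observability.} We have $B^\dagger=\bigoplus B_n^{\top}$ with
maximal domain. By the first bound, $S(t)X\subset D(B^\dagger)$ and
$\|B^\dagger S(t)\|\le h(t)$ for $t>0$. Along a real solution of
$\dot z=A_nz$,
\[
\langle z,B_n^{\top}z\rangle=n^2uv+(n^2+2)v^2
=|z|^2-\frac1{2n}\frac{d}{dt}(u+v)^2 .
\]
As $|z|$ is nonincreasing and $(u+v)^2\le2|z|^2$, the integral of this
expression over $[0,2]$ is at least $(2-1/n)|z(2)|^2\ge|z(2)|^2$. Complex
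solutions are split into real and imaginary parts. Since $h\in L^1(0,2)$,
we may sum over $n$ to get
\[
\int_0^2\re\langle S(t)x_0,B^\dagger S(t)x_0\rangle\,dt\ge\|S(2)x_0\|^2,
\qquad x_0\in X.
\]

\emph{Instability.} For any $\rho>0$ and $n>1/\rho$,
\[
\det(A_n-\rho B_n)=n^2(1-\rho n)<0 .
\]
So $A_\rho$ has a positive eigenvalue, and \eqref{sys} has an
exponentially growing solution for every $\rho>0$.
\end{example}

\section{Conclusion}

Both stability theorems of \cite{EO} follow from one energy inequality and
the fact that the damped and free trajectories stay $O(\rho)$ apart on
$[0,T]$. For the first theorem, with $B^*\in\LL(X_{-1},X)$, taking the
energy in $X_{-1}$ removes the need to approximate $B$. When the
observation is formed in the inner product of $X$ instead, some further
assumption is needed, and either condition of Proposition~\ref{pivot} is
enough.

\begin{thebibliography}{9}

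\bibitem{AEO} K. Ammari, S. El Alaoui and M. Ouzahra, Feedback
stabilization of linear and bilinear unbounded systems in Banach space,
arXiv:2006.00106 (2020).

\bibitem{CO} S.-E. Chorfi and M. Ouzahra, Gain-independent exponential
stability of contraction $C_0$-semigroups under nonnegative
Miyadera--Voigt damping, arXiv:2612.34724 (2026).

\bibitem{EO} S. El Alaoui and M. Ouzahra, Exponential stability of linear
systems under a class of Desch--Schappacher perturbations,
arXiv:2107.12195 (2021).

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for
Linear Evolution Equations}, Graduate Texts in Mathematics 194, Springer,
New York, 2000.

\bibitem{H} A. Haraux, Une remarque sur la stabilisation de certains
syst\`emes du deuxi\`eme ordre en temps, \emph{Portugal. Math.} 46 (1989),
245--258.

\bibitem{KZ} V. Komornik and E. Zuazua, A direct method for the boundary
stabilization of the wave equation, \emph{J. Math. Pures Appl.} 69 (1990),
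33--54.

\bibitem{LLR} K. Liu, Z. Liu and B. Rao, Exponential stability of an
abstract nondissipative linear system, \emph{SIAM J. Control Optim.} 40
(2001), 149--165.

\bibitem{O17} M. Ouzahra, Exponential stability of nondissipative linear
system in Banach space and application to unbounded bilinear systems,
\emph{Systems Control Lett.} 109 (2017), 53--62.

\bibitem{O} M. Ouzahra, Necessary and sufficient conditions for
exponential stabilization of systems affine in controls,
arXiv:1710.02847 (2017).

\end{thebibliography}
\end{document}
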